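\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\est}{\widehat{\phi}_n}
\newcommand{\best}{\phi^{*}}
\newcommand{\opt}{\psi^{*}}
\newcommand{\PC}{\textnormal{PC}(\beta,m,M,L)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{defin}{Definition}

\title{\textbf{A Short Proof of the Error Rates for Quantization\\ via Empirical Divergence Maximization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Empirical divergence maximization (EDM) uses training data to design a quantizer that keeps two hypotheses far apart in Kullback--Leibler divergence.
Lexa showed, by empirical process theory, that under a margin condition with exponent $\kappa$ the EDM estimator satisfies an oracle inequality with remainder of order $n^{-\kappa/(2\kappa-1)}$.
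We give a self-contained proof that takes less than a page.
It rests on the Cauchy--Schwarz inequality and an elementary moment bound for cell frequencies, and it uses no entropy estimate, chaining, peeling, or exponential inequality.
The proof also removes the boundedness assumption on the densities and gives an explicit bound for every sample size, with a better exponent.
We add a short proof of the accompanying approximation bound, and an example which shows how the error must depend on the depth of the underlying partition.
\end{abstract}

\section{Introduction}\label{sec:intro}
An estimator that optimizes an empirical criterion is usually analyzed by comparing two quantities.
One is the amount by which the true criterion deteriorates away from its optimum, and the other is the fluctuation of the empirical criterion over the same distance.
A margin condition~\cite{MT,Tsy} bounds the first from below.
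Most of the work normally goes into bounding the second from above, uniformly over the candidates~\cite{vdG00,vdG07}.

Lexa~\cite{Lexa} carried out this program for quantizer design, using the empirical form of the Kullback--Leibler (KL) divergence due to Nguyen, Wainwright and Jordan~\cite{NWJ}.
His proof starts from a bracketing entropy estimate for the class of quantizers.
It then applies an inequality of van de Geer for weighted empirical processes~\cite[Lemma~5.13]{vdG00}, itself obtained by chaining and peeling, in two separate ranges of the distance to the best quantizer.
We know of no other published proof of his theorem.
The general risk bounds of Massart and N\'ed\'elec~\cite{MN} and Koltchinskii~\cite{Kol} treat similar problems, but rely on Talagrand's concentration inequality.
In this paper we show that none of this machinery is needed for EDM.
All the candidates are constant on the cells of one grid, so a single random variable, the error in the cell frequencies, controls all their fluctuations.

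The ingredients of our argument are known in other settings.
The closest precedent is the perturbation method of stochastic programming, which compares a growth condition with the Lipschitz constant of the difference of two objectives; see Shapiro~\cite{Sha} and Bonnans and Shapiro~\cite[Section~4.4]{BS}.
Yang and Yuan~\cite[Proposition~2.2]{YY} give a recent bound of this kind for linear objectives under quadratic growth.
Bounding an empirical process on a finite-dimensional space by Cauchy--Schwarz is also standard; see, for instance, Lecu\'e and Mendelson~\cite[Lemma~2.2]{LM}.
From~\cite{vdG07,Lexa} we keep the basic inequality and the way the margin condition is combined with the triangle inequality.
Our contribution is to show that these elementary steps give the whole of Lexa's theorem.

To state that theorem, let $P$ and $Q$ be probability measures on $[0,1]^d$ with densities $p$ and $q$, and let $D(\phi)$ denote the divergence criterion of a quantization rule $\phi$.
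Write $\est$ for the EDM estimator based on $n$ samples from each measure, $\best$ for the best candidate rule, and $\opt$ for the optimal rule (definitions are in Section~\ref{sec:EDM}).
Theorem~1 of~\cite{Lexa} assumes $0<c\le p,q\le C$ and a margin condition with constants $K$ and $\kappa$.
It asserts that, for each $0<\epsilon<1$ and all sufficiently large $n$,
\begin{equation}\label{eq:lexa}
D(\opt)-\E D(\est)\le\frac{1+\epsilon}{1-\epsilon}
\Bigl[\textnormal{const}\cdot n^{-\frac{\kappa}{2\kappa-1}}+D(\opt)-D(\best)\Bigr],
\end{equation}
with a constant depending on $c,C,K,\kappa$ and $\epsilon$.
Besides being short, the proof given here (i) yields~\eqref{eq:lexa} with the constant equal to $1$; (ii) does not use the bounds on $p$ and $q$; (iii) gives an explicit inequality for every $n$; and (iv) shows how the error depends on the size of the grid.

\section{Empirical Divergence Maximization}\label{sec:EDM}
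We use the setting of~\cite{Lexa}.
Fix a number of levels $L$, an integer depth $J\ge1$, and bounds $0<m\le M<\infty$.
The norm of $L_2([0,1]^d)$ with Lebesgue measure is written $\norm{\cdot}$, and the Euclidean norm of a vector is written $|\cdot|$.

\subsection{Candidate rules and the estimator}
Split $[0,1]^d$ into
\[
N=2^{dJ}
\]
cubes $S_1,\dots,S_N$ of side $2^{-J}$, called cells.
We take them half-open, except along the upper faces of $[0,1]^d$.
The candidate class $\Phi=\Phi(L,J,m,M)$ consists of the functions that are constant on each cell and take at most $L$ values, all in $[m,M]$.
For $\phi\in\Phi$, the value on $S_k$ is denoted $\phi_k$.

Let $X^p_1,\dots,X^p_n$ and $X^q_1,\dots,X^q_n$ be i.i.d.\ samples from $P$ and from $Q$, with empirical measures $P_n$ and $Q_n$.
The \emph{EDM estimator} $\est$ is any maximizer over $\Phi$ of
\[
D_n(\phi)=1+\int\log\phi\,dP_n-\int\phi\,dQ_n .
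\]
A maximizer exists because $\Phi$ is compact, and ties may be broken in any measurable way.

\subsection{Best in class and optimal rules}
The \emph{best in class rule} $\best$ is any maximizer over $\Phi$ of
\[
D(\phi)=1+\int\log\phi\,dP-\int\phi\,dQ .
\]
If $\phi$ equals $P(R)/Q(R)$ on each region $R$ of a partition, then $D(\phi)$ is the KL divergence between the quantized versions of $P$ and $Q$.
Both $\est$ and $\best$ are compared with rules whose boundaries need not follow the grid.

\begin{defin}[PC class~\cite{Castro,Lexa}]
The class $\PC$ consists of the functions $f\colon[0,1]^d\to[m,M]$ that take at most $L$ values and are locally constant at every point outside a set $B(f)$ which, for each $r>0$, can be covered by at most $\beta r^{-(d-1)}$ balls of diameter $r$.
\end{defin}

\noindent The \emph{optimal rule} $\opt$ is a maximizer of $D$ over $\PC$.
The covering property will be used only in Theorem~\ref{thm:approx}, and only for $r=2^{-J}$.

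\section{Error Decay Rates}\label{sec:rates}
Denote the total error and the approximation error by
\[
\Delta=D(\opt)-D(\est),\qquad a=D(\opt)-D(\best).
\]
Their difference is the estimation error.
Put $G=D_n-D$.
Since $\best$ maximizes $D$ and $\est$ maximizes $D_n$ over $\Phi$,
\begin{equation}\label{eq:basic}
0\le\Delta-a=D(\best)-D(\est)\le G(\est)-G(\best).
\end{equation}
We first use this inequality to bound $\E\Delta$ in terms of $a$, and then bound $a$.

\subsection{Estimation Error}
The two hypotheses of~\cite{Lexa} are a bound on the densities and a margin condition of the type introduced in~\cite{MT,Tsy}.

\medskip
\noindent\textbf{Condition 1.}
There are constants $0<c\le C<\infty$ with $c\le p,q\le C$ on $[0,1]^d$.

\medskip
\noindent\textbf{Condition 2.}
There are constants $K>0$ and $\kappa\ge1$ with
\[
\norm{\opt-\phi}^{\kappa}\le K\bigl(D(\opt)-D(\phi)\bigr)\qquad\text{for every }\phi\in\Phi .
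\]

\noindent Only the second is needed for the main theorem.

\begin{theorem}[Estimation error]\label{thm:est}
Assume Condition~2 and let $0<\epsilon<1$.
Choose $0<\theta\le1$ with $\theta<\kappa$, and put $s=\kappa/(\kappa-\theta)$.
Then for every $n\ge1$,
\begin{equation}\label{eq:main}
D(\opt)-\E D(\est)\le A\Bigl(\frac Nn\Bigr)^{s/2}+\frac{D(\opt)-D(\best)}{1-\epsilon},
\end{equation}
where $A=\bigl[3s(1+1/m)M^{1-\theta}K^{\theta/\kappa}/\epsilon\bigr]^{s}$.
In particular, \eqref{eq:lexa} holds with $\textnormal{const}=1$ for all sufficiently large $n$.
\end{theorem}

The proof is in Appendix~\ref{app:est}.
Its main point is that $G$ is Lipschitz on $\Phi$, with a random Lipschitz constant of order $\sqrt{N/n}$.

The choice $\theta=1/2$ gives the exponent $\kappa/(2\kappa-1)$ of~\eqref{eq:lexa}, now for every sample size.
Any larger $\theta$ gives a faster rate, which is why the constant in~\eqref{eq:lexa} can be taken to be $1$.
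The appendix of~\cite{Lexa} also derives the exponent $\kappa/(2\kappa-2+\alpha)$ when $\Phi$ has bracketing complexity $\alpha\in(0,2)$.
This is the case $\theta=1-\alpha/2$ of~\eqref{eq:main}.

When $\kappa>1$ we may take $\theta=1$, and the remainder is of order $(N/n)^{\kappa/(2\kappa-2)}$.
For $\kappa=2$ this improves the rate $n^{-2/3}$ in~\eqref{eq:lexa} to $n^{-1}$.
The exponent $\kappa/(2\kappa-2)$ is the familiar one for finite-dimensional problems.
For example, Liu et al.~\cite{Liu} obtain it for $\kappa\ge2$, up to a logarithmic factor, for convex risks on convex domains.

\subsection{Approximation Error}
The companion result~\cite[Theorem~2]{Lexa} also has a direct proof.

\begin{theorem}[Approximation error]\label{thm:approx}
If $p,q\le C$, and in particular under Condition~1,
\[
D(\opt)-D(\best)\le 2^{d}\beta C\Bigl(\log\frac Mm+M-m\Bigr)\,2^{-J}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:approx}, counts the cells that meet the boundary of $\opt$, as in~\cite{Castro,Lexa}.
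(The count contributes a factor $4^d$ to the constant in~\cite{Lexa}, and $2^d$ here.)
The comparison rule in~\cite{Lexa} has its levels recomputed on the new regions, so the change in each level has to be estimated.
We keep the levels of $\opt$, and then only the boundary cells contribute.

\section{Application: Choosing the depth}\label{sec:depth}
Because~\eqref{eq:main} holds for all $n$ and $J$, the depth may grow with the sample size.
Suppose Condition~1 holds, and Condition~2 holds with the same $K$ and $\kappa>1$ at every depth.
Take $\theta=1$ and $2^J$ of order $n^{\kappa/((d+2)\kappa-2)}$.
Theorems~\ref{thm:est} and~\ref{thm:approx} then give
\begin{equation}\label{eq:total}
D(\opt)-\E D(\est)=\mathcal{O}\Bigl(n^{-\frac{\kappa}{(d+2)\kappa-2}}\Bigr),
\end{equation}
which is $\mathcal{O}(n^{-1/(d+1)})$ for $\kappa=2$.

The discussion after Theorem~2 in~\cite{Lexa} states a faster total rate, $n^{-\kappa/(2\kappa-1)}$, for the depth $J=\lceil\frac{\kappa}{2\kappa-1}\log_2n\rceil$.
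That step applies~\eqref{eq:lexa}, a statement about a fixed class $\Phi$, to a class that grows with $n$.
The following example shows that its conclusion fails in general.

\begin{theorem}[Dependence on the depth]\label{thm:lower}
Let $p=q=1$, $m=1/2$, $M=2$ and $L\ge2$, and let the two samples be independent.
At every depth, the approximation error is zero and Condition~2 holds with $\kappa=2$ and $K=8$.
For all $n\ge N$,
\[
D(\opt)-\E D(\est)\ge\frac{1}{384^2}\cdot\frac Nn .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}.
For $d=1$ and $J=\lceil\frac23\log_2n\rceil$ we have $n^{2/3}\le N\le n$ once $n\ge8$.
The expected error is then at least a constant times $n^{-1/3}$, so it is not $\mathcal{O}(n^{-2/3})$.
Taking $n=N$ shows that the constant in~\eqref{eq:lexa} and the threshold on $n$ cannot both be independent of $J$.
The example also shows that, for $\kappa=2$ and $\theta=1$, the remainder $N/n$ in~\eqref{eq:main} has the correct order in both $N$ and $n$.

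\section{Conclusion}
The EDM criterion depends on the data only through finitely many cell frequencies, and it does so linearly.
This is enough to prove Lexa's oracle inequality, with fewer hypotheses and explicit constants.
The argument uses the finite grid in an essential way.
For infinite-dimensional classes, such as the likelihood ratio classes of~\cite{NWJ}, it does not replace the empirical process approach.

\appendix
\section{Appendices}

\subsection{Proof of Theorem~\ref{thm:est}}\label{app:est}
Let $u,v\in\mathbb{R}^N$ have coordinates $u_k=P_n(S_k)-P(S_k)$ and $v_k=Q_n(S_k)-Q(S_k)$.
For $\phi\in\Phi$ we have $G(\phi)=\sum_k(u_k\log\phi_k-v_k\phi_k)$.
The logarithm is $(1/m)$-Lipschitz on $[m,M]$, and $\sum_k(\phi_k-\phi'_k)^2=N\norm{\phi-\phi'}^2$.
By Cauchy--Schwarz, for all $\phi,\phi'\in\Phi$,
\begin{equation}\label{eq:lip}
G(\phi)-G(\phi')\le W\norm{\phi-\phi'},\qquad\text{where } W=\sqrt N\,\bigl(|u|/m+|v|\bigr).
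\end{equation}

Condition~2 and~\eqref{eq:basic} give $0\le a\le\Delta$.
By Condition~2 again, $\est$ and $\best$ both lie within $(K\Delta)^{1/\kappa}$ of $\opt$.
Hence
\begin{equation}\label{eq:dist}
\norm{\est-\best}\le\min\bigl\{M,\;2(K\Delta)^{1/\kappa}\bigr\}\le b\,\Delta^{\theta/\kappa},
\qquad\text{where } b=2M^{1-\theta}K^{\theta/\kappa},
\end{equation}
because $\min\{x,y\}\le x^{1-\theta}y^{\theta}$.
Together, \eqref{eq:basic}, \eqref{eq:lip} and~\eqref{eq:dist} give $\Delta-a\le bW\Delta^{\theta/\kappa}$.

If $\Delta>a/(1-\epsilon)$, then $0<\epsilon\Delta<\Delta-a\le bW\Delta^{\theta/\kappa}$, and so $\Delta<(bW/\epsilon)^s$.
Thus every sample satisfies
\[
\Delta\le\frac{a}{1-\epsilon}+\Bigl(\frac{bW}{\epsilon}\Bigr)^{s}.
\]
By Lemma~\ref{lem:mom} below and Minkowski's inequality,
\begin{equation}\label{eq:W}
(\E W^s)^{1/s}\le s\,(1+1/m)\sqrt{2N/n}.
\end{equation}
Taking expectations and using $2\sqrt2<3$ proves~\eqref{eq:main}.

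For the last assertion take $\theta=3/4$, which is allowed for every $\kappa\ge1$.
Then $s/2=\kappa/(2\kappa-3/2)$ exceeds $\kappa/(2\kappa-1)$, so $A(N/n)^{s/2}\le n^{-\kappa/(2\kappa-1)}$ for all large $n$.
Since $a\ge0$, inequality~\eqref{eq:lexa} follows with $\textnormal{const}=1$.
$\blacksquare$

\begin{lemma}\label{lem:mom}
For every $s\ge1$ we have $(\E|u|^s)^{1/s}\le s\sqrt{2/n}$, and the same holds for $v$.
\end{lemma}

\begin{proof}
We use the classical expansion of an even moment.
Write $u=n^{-1}\sum_{i=1}^n\xi_i$, where $\xi_i$ has coordinates $\ind{S_k}(X^p_i)-P(S_k)$.
The $\xi_i$ are independent and centered, and $|\xi_i|^2\le1+\sum_kP(S_k)^2\le2$.
With $r=\lceil s/2\rceil$,
\[
\E|u|^{2r}=n^{-2r}\sum_{i_1,\dots,i_{2r}}\E\bigl[\langle\xi_{i_1},\xi_{i_2}\rangle\cdots\langle\xi_{i_{2r-1}},\xi_{i_{2r}}\rangle\bigr].
\]
A term vanishes if some index occurs in it exactly once.
Each remaining term has at most $r$ distinct indices, so there are at most $n^rr^{2r}$ such terms, and each is at most $2^r$.
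Therefore $(\E|u|^{2r})^{1/(2r)}\le r\sqrt{2/n}$.
Since $r\le s\le2r$, the claim follows by Jensen's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx}}\label{app:approx}
On each cell, let $\phi'$ equal the value of $\opt$ at the center of that cell.
Then $\phi'$ takes at most $L$ values, all in $[m,M]$, so $\phi'\in\Phi$.
Let $U$ be the union of the cells that meet $B(\opt)$.
A locally constant function on a cube is constant, so $\phi'=\opt$ outside $U$.

The set $B(\opt)$ is covered by at most $\beta2^{(d-1)J}$ balls of diameter $2^{-J}$, and each ball meets at most $2^d$ cells.
Hence $\operatorname{Vol}(U)\le2^d\beta\,2^{-J}$, and the theorem follows from
\[
D(\opt)-D(\best)\le D(\opt)-D(\phi')
=\int_U\Bigl[p\log\frac{\opt}{\phi'}-q\,(\opt-\phi')\Bigr]dx
\le C\Bigl(\log\frac Mm+M-m\Bigr)\operatorname{Vol}(U).\quad\blacksquare
\]

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
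Taylor's theorem gives $y-1-\log y\ge(y-1)^2/8$ on $[1/2,2]$.
Thus every $\phi$ with values in this interval satisfies
\[
D(1)-D(\phi)=\int(\phi-1-\log\phi)\,dx\ge\norm{\phi-1}^2/8 .
\]
It follows that $\opt=\best=1$ almost everywhere, and that Condition~2 holds as stated.
We now bound $\E D_n(\est)$ from both sides.

Since $D\le0$ and $G(1)=0$, inequality~\eqref{eq:lip} gives $D_n(\est)\le G(\est)-G(1)\le W\sqrt{8\Delta}$.
By Cauchy--Schwarz and~\eqref{eq:W} with $s=2$,
\begin{equation}\label{eq:upper}
\E D_n(\est)\le24\sqrt{(N/n)\,\E\Delta}.
\end{equation}

For the other direction, put $Y_k=n\bigl(P_n(S_k)-Q_n(S_k)\bigr)$.
This is a sum of $n$ i.i.d.\ centered variables with values in $\{-1,0,1\}$.
Its variance is $V=2(n/N)(1-1/N)\ge n/N\ge1$, and $\E Y_k^4\le V+3V^2\le4V^2$.
The usual H\"older bound $V\le(\E|Y_k|)^{2/3}(\E Y_k^4)^{1/3}$ therefore gives $\E|Y_k|\ge\frac12\sqrt{n/N}$.

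Let $t=\frac14\sqrt{N/n}\le\frac14$.
Define $\phi\in\Phi$ by $\phi_k=1+t$ if $Y_k\ge0$, and $\phi_k=1-t$ otherwise.
Using $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, we obtain
\[
\E D_n(\est)\ge\E D_n(\phi)\ge\frac tn\sum_{k=1}^N\E|Y_k|-t^2\ge2t^2-t^2=\frac{N}{16n}.
\]
Comparing this with~\eqref{eq:upper} gives $\E\Delta\ge N/(384^2n)$.
$\blacksquare$

\end{document}
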